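# A Short Proof of Finite Convergence of a Cutting-plane Algorithm for Mixed-Integer Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Luo, Dey and Mehrotra that their cutting-plane algorithm solves a general mixed-integer convex program exactly in finitely many iterations. The original analysis of subsequences and their limits is replaced by one inequality and a packing count. The proof does not require bounded iterates, and it gives an explicit iteration bound. Finite convergence of the associated cutting-plane methods for two-stage distributionally robust programs follows. We state the regularity assumption in the form that is necessary and sufficient for the algorithm's cuts to exist, and show by an example that it cannot be omitted.

## 1 Introduction

This paper concerns mixed-integer convex programs written as

$$
\min\; c^\top x\quad\text{s.t.}\quad x\in P\cap\mathcal C,\quad x=(x_Z,x_R)\in\mathbb Z^{l_1}\times\mathbb R^{l_2}, \tag{MICP}
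$$

where $P$ is a polyhedron and $\mathcal C$ is a non-empty compact convex set. No smoothness is assumed. Luo, Dey and Mehrotra [1] take $P=\{x:Ax=b\}$. Their main theorem [1, Theorem 2.1] says that Algorithm 1 below stops after finitely many iterations and cuts, and either solves (MICP) or detects its infeasibility. Their decomposition algorithms are built on this result.

We write $\mathcal N_K(x)=\{a:a^\top(y-x)\le0\ \forall y\in K\}$ for the normal cone of a convex set $K$ at $x\in K$, and $\|\cdot\|$ for the Euclidean norm. For an *assignment* $v\in\mathbb Z^{l_1}$, put

$$
H_v=\{x\in P:x_Z=v\},\qquad \mathcal S(v)=H_v\cap\mathcal C .
$$

Let $V=\{v:\mathcal S(v)\ne\emptyset\}$ be the set of *feasible assignments*. It is finite because $\mathcal C$ is bounded.

**Assumption 1.** Each mixed-integer linear master problem is passed to an oracle that, using finitely many cuts, returns an optimal solution or reports infeasibility. The convex subproblems are solved exactly, and the required normal vectors can be computed whenever they exist.

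**Assumption 2.** For each $v\in V$ and each minimizer $\tilde x$ of $c^\top x$ over $\mathcal S(v)$,

$$
-c\in\mathcal N_{H_v}(\tilde x)+\mathcal N_{\mathcal C}(\tilde x). \tag{1.1}
$$

### 1.1 Justification of assumptions

Assumption 1 is the computational model of [1], where the master problems are solved by the method of [2]. As in [1], it presupposes that a feasible master problem has an optimal solution. This can always be arranged by including in $P$ a box that contains $\mathcal C$.

Assumption 2 takes the place of [1, Assumption 4], which asks that each non-empty $\mathcal S(v)$ have a non-empty relative interior. The role of that condition in [1] is to supply the sum rule

$$
\mathcal N_{\mathcal S(v)}(x)=\mathcal N_{H_v}(x)+\mathcal N_{\mathcal C}(x).
$$

The sum rule implies (1.1), since $-c\in\mathcal N_{\mathcal S(v)}(\tilde x)$ at a minimizer. It holds at every $x\in\mathcal S(v)$ whenever the polyhedron $H_v$ meets the relative interior of $\mathcal C$ [3, Corollary 23.8.1].

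The condition in [1] has to be understood in this sense. Taken literally it is no restriction, because every non-empty convex set has a non-empty relative interior, and under that reading the theorem is false (Example A.1). Nothing is lost by using (1.1): the cuts prescribed in [1] exist at $v$ *if and only if* (1.1) holds there (Propositions 2.1 and A.1).

### 1.2 Literature review

Outer approximation is due to Duran and Grossmann [4] and Fletcher and Leyffer [5]. Its termination rests on the fact that a feasible assignment cannot recur without closing the optimality gap. Lubin et al. [6, Lemma 1] state this fact for general convex sets, and we use it unchanged. Nonsmooth versions of the method appear in [7, 8, 9].

These methods remove an infeasible assignment entirely at its first visit, using a feasibility subproblem or a dual certificate. Algorithm 1 adds only a projection cut, so an infeasible assignment may recur and the classical count does not apply.

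The proof in [1] deals with this through limits. It takes the iterates to be bounded and extracts a convergent subsequence. It then shows that the integer parts stabilize (Proposition 2.2 there), that the limit lies on the boundary of $\mathcal C$ (Proposition 2.3 and Lemma 2.1), and that the limit solves a fixed-assignment problem (Lemma 2.2). Only then are the lower and upper bounds compared.

Tamm and Kronqvist [10] prove finite convergence of a related method for smooth constraints. They also use a subsequence, together with the convergence theorem of the extended cutting-plane method. Neither [1] nor [10] obtains an iteration bound.

The idea that deep cuts keep iterates apart goes back to Kelley [11], and its use in a volume count can be found in Mutapcic and Boyd [12]. There it gives termination within a prescribed tolerance. Here integrality supplies the tolerance, so termination is exact. The outer Benders argument in Section 3 is the standard one for a binary first stage [1, 13, 14, 15].

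### 1.3 Contributions of this paper

- We prove the main theorem of [1], for the same algorithm, by counting iterations directly. Inequality (2.4) replaces the subsequence argument and the four auxiliary results listed above (Section 2).
- The proof yields an iteration bound. It needs no bound on the iterates, because the count is applied to auxiliary points at a fixed distance from $\mathcal C$.
- The same proof covers the parametric algorithm of [1], and hence its two cutting-plane decomposition algorithms (Section 3).

## 2 Finite Convergence of the Algorithm for Mixed-Integer Convex Programs

### 2.1 Description of the algorithm

**Algorithm 1** (Luo, Dey and Mehrotra [1]). Begin with no cuts. For $n=1,2,\dots$, perform the following steps.

**Step 1.** Solve the master problem: minimize $c^\top x$ over the points of $P\cap(\mathbb Z^{l_1}\times\mathbb R^{l_2})$ that satisfy all cuts added so far. If it is infeasible, stop and report infeasibility. Otherwise let $x^n$ be an optimal solution and $L^n=c^\top x^n$. If $x^n\in\mathcal C$, stop and return $x^n$.

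**Step 2.** Compute the Euclidean projection $z^n$ of $x^n$ onto $\mathcal C$, and add the cut

$$
(x^n-z^n)^\top(x-z^n)\le0. \tag{2.1}
$$

**Step 3.** Let $v=x^n_Z$. If $\mathcal S(v)$ is empty, go to the next iteration. Otherwise find a minimizer $\tilde x^n$ of $c^\top x$ over $\mathcal S(v)$, and put $U^n=c^\top\tilde x^n$. If $L^n=U^n$, stop and return $\tilde x^n$. If not, add finitely many linear inequalities, valid for $\mathcal C$, such that

$$
c^\top x\ge U^n\quad\text{for every }x\in H_v\text{ that satisfies them.} \tag{2.2}
$$

The cut (2.1) is valid for $\mathcal C$ by the optimality condition of the projection. For Step 3, the single cut used in [1] suffices.

**Proposition 2.1.** *If (1.1) holds at $\tilde x^n$, then one inequality valid for $\mathcal C$ achieves (2.2).*

*Proof.* Write $-c=r+\alpha$ with $r\in\mathcal N_{H_v}(\tilde x^n)$ and $\alpha\in\mathcal N_{\mathcal C}(\tilde x^n)$. The inequality $\alpha^\top(x-\tilde x^n)\le0$ is valid for $\mathcal C$. If $x\in H_v$ satisfies it, then $c^\top x-U^n=-r^\top(x-\tilde x^n)-\alpha^\top(x-\tilde x^n)\ge0$. ∎

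### 2.2 Convergence analysis

Consider the points of $P$ whose assignment is infeasible:

$$
E=\{x\in P:\ x_Z\in\mathbb Z^{l_1}\setminus V\}.
$$

This set is closed, because every subset of $\mathbb Z^{l_1}$ is closed, and it is disjoint from the compact set $\mathcal C$. Hence there is a $\delta>0$ with $\|x-z\|\ge\delta$ for all $x\in E$ and $z\in\mathcal C$. Let $R$ be the radius of a ball containing $\mathcal C$.

**Theorem 2.1.** *Under Assumptions 1 and 2, Algorithm 1 stops after at most*

$$
|V|+\left(3+\frac{2R}{\delta}\right)^{l_1+l_2}+1 \tag{2.3}
$$

*iterations, having added finitely many cuts. It returns an optimal solution of (MICP) if the problem is feasible, and reports infeasibility otherwise.*

*Proof.* Step 3 can be carried out by Proposition 2.1. All cuts are valid for $\mathcal C$, so each master problem is a relaxation of (MICP). An infeasible master problem therefore certifies infeasibility. A returned point is feasible and attains the lower bound $L^n$, so it is optimal. Each iteration uses finitely many cuts, and it remains to count the iterations that do not stop.

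*Feasible assignments.* Suppose that $j<k$ and $x^j_Z=x^k_Z\in V$. The point $x^k$ satisfies the cuts of iteration $j$, so (2.2) gives $L^k\ge U^j=U^k\ge L^k$, and iteration $k$ stops. Thus at most $|V|$ non-stopping iterations have a feasible assignment.

*Infeasible assignments.* Whenever $x^k\in E$, let $w^k$ be the point of the segment $[z^k,x^k]$ at distance $\delta$ from $z^k$. Take two such iterations $j<k$. Both $x^k$ and $z^k\in\mathcal C$ satisfy the cut (2.1) of iteration $j$, and hence so does $w^k$. Since $w^j-z^j$ is a positive multiple of $x^j-z^j$, this says that $(w^j-z^j)^\top(w^k-z^j)\le0$. Therefore

$$
\|w^j-w^k\|^2\ \ge\ \|w^j-z^j\|^2+\|w^k-z^j\|^2\ \ge\ \delta^2. \tag{2.4}
$$

The open balls of radius $\delta/2$ about the points $w^k$ are thus disjoint, and they lie in one ball of radius $R+3\delta/2$. Comparing volumes, there are at most $(3+2R/\delta)^{l_1+l_2}$ of them.

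Adding the two counts and the final iteration gives (2.3). ∎

**Remark 2.1.** Assumption 2 served only to provide the cuts of Step 3. The conclusion therefore holds for every run of the algorithm whose steps can be carried out.

**Remark 2.2.** Boundedness of $\mathcal C$ was used only to ensure that $V$ is finite, that $\delta$ exists, and that the projections $z^k$ lie in a fixed ball. All three facts also hold if $\mathcal C$ is merely closed and convex and $P$ is a polytope, since $E$ and the projection of $P$ onto $\mathcal C$ are then compact. The theorem holds in this case too, with $R$ the radius of a ball containing that projection.

**Remark 2.3.** The cuts of Step 3 are needed only at optimal assignments. Let $\mathrm{OPT}\in\mathbb R\cup\{+\infty\}$ be the optimal value, let $V^*$ be the set of assignments of optimal solutions, and put

$$
E^*=\{x\in P:\ x_Z\in\mathbb Z^{l_1}\setminus V^*,\ c^\top x\le \mathrm{OPT}\}.
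$$

This set is closed and contains every master solution whose assignment is not in $V^*$. It is disjoint from $\mathcal C$, since a common point would be optimal. The proof therefore applies with $V^*$ and $E^*$ in place of $V$ and $E$. Requiring regularity only on $V^*$ is an idea of Tamm and Kronqvist [10, Section 6.2].

## 3 Finite Convergence of the Decomposition Algorithms for Two-Stage Programs

We now deduce Theorems 3.1, 3.2 and 4.1 of [1], with regularity understood as in Section 1.1. The two-stage problem is

$$
\min_{x\in X}\ f(x),\qquad f(x)=c^\top x+\max_{p\in\mathcal D}\sum_{\omega\in\Omega}p^\omega\mathcal Q^\omega(x), \tag{DR}
$$

where

$$
\mathcal Q^\omega(x)=\min\{h^{\omega\top}y:\ T^\omega x+W^\omega y=q^\omega,\ (x,y)\in\mathcal C^\omega,\ y_Z\text{ integral}\}.
$$

Here $X=\{x\in\{0,1\}^{l_1}:Ax\le b,\ x\in\mathcal C_0\}$ with $\mathcal C_0$ closed and convex. The set $\Omega$ is finite, and $\mathcal D$ is a non-empty compact set of probability vectors. Each $\mathcal C^\omega$ is defined by real-valued convex constraints $g_i^\omega(x,y)\le0$ and by $y\in\mathcal Y^\omega$, where $\mathcal Y^\omega$ is a polytope.

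We set $f(x)=+\infty$ if some scenario is infeasible at $x$. We may suppose that $\mathcal C_0$ and all $\mathcal C^\omega$ are non-empty, since otherwise (DR) is infeasible. The joint problem (JMICP) of [1] is the case of one scenario.

For a binary $\hat x$, the parametric algorithm [1, Algorithm 2] is Algorithm 1 in the variables $(x,y)$, with objective $h^{\omega\top}y$ and

$$
\mathcal C=\mathcal C^\omega,\qquad P=\{(x,y):x=\hat x,\ T^\omega x+W^\omega y=q^\omega,\ y\in\mathcal Y^\omega\}. \tag{3.1}
$$

The decomposition algorithms of [1] call two further oracles. The first, taken there from [15], solves the master problems of (3.1).

**Assumption 3.** (i) Given linear constraints on $(x,y)$ that include $y\in\mathcal Y^\omega$, and a binary $\hat x$, an oracle solves the mixed-integer linear program in $y$ at $x=\hat x$ or reports infeasibility. In the feasible case it also returns finitely many inequalities, valid for all solutions with $x$ binary and $y_Z$ integral, whose addition makes the linear relaxation at $\hat x$ have the same optimal value. (ii) Linear functions can be maximized over $\mathcal D$.

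**Lemma 3.1.** *Let Assumptions 1 and 3 hold, and let (3.1) satisfy Assumption 2. Then the parametric algorithm stops after finitely many iterations. It either detects that scenario $\omega$ is infeasible at $\hat x$, or solves it and yields an affine function $\ell^\omega$ with*

$$
\ell^\omega\le\mathcal Q^\omega\ \text{ on }\{0,1\}^{l_1},\qquad \ell^\omega(\hat x)=\mathcal Q^\omega(\hat x).
$$

*Proof.* Termination and correctness follow from Theorem 2.1 and Remark 2.2. In the feasible case the last master problem has value $\mathcal Q^\omega(\hat x)$. Write its linear constraints other than $x=\hat x$, together with the oracle's inequalities, as $Gy\ge s-Kx$. The cuts of Steps 2 and 3 are valid for $\mathcal C^\omega$, so this system holds whenever $x$ is binary and $y$ is feasible for scenario $\omega$ at $x$.

Linear programming duality at $\hat x$ gives $\mu\ge0$ with $G^\top\mu=h^\omega$ and $\mu^\top(s-K\hat x)=\mathcal Q^\omega(\hat x)$. Put $\ell^\omega(x)=\mu^\top(s-Kx)$. Every pair $(x,y)$ as above then satisfies $h^{\omega\top}y=\mu^\top Gy\ge\ell^\omega(x)$. ∎

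Let $I$ be a compact interval containing $h^{\omega\top}y$ for all $\omega\in\Omega$ and $y\in\mathcal Y^\omega$. The following is [1, Algorithm 4] with two small adjustments. We impose $\eta\in I$ so that the first master problem is bounded, and we return the best point found.

**Algorithm 2.** Begin with no cuts and repeat the following steps.

**Step 1.** Use Algorithm 1 to minimize $c^\top x+\eta$ over $X\times I$, subject to the cuts added so far. If this problem is infeasible, stop and report infeasibility. Otherwise let $\hat x$ be the $x$-part of its solution and $L$ its value.

**Step 2.** Run the parametric algorithm at $\hat x$ for every scenario. If some scenario is infeasible, add the cut $\sum_{i:\hat x_i=0}x_i+\sum_{i:\hat x_i=1}(1-x_i)\ge1$. Otherwise find $\hat p\in\mathcal D$ attaining the maximum in $f(\hat x)$, and add the cut $\eta\ge\sum_\omega\hat p^\omega\ell^\omega(x)$.

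**Step 3.** If $L$ is at least the smallest value of $f$ found so far, stop and return a point with that value.

**Theorem 3.1.** *Let Assumptions 1 and 3 hold, and let (3.1) satisfy Assumption 2 for all $\hat x\in X$ and $\omega\in\Omega$. Then Algorithm 2 solves (DR), or detects its infeasibility, in at most $|X|+1$ iterations, each of which is finite.*

*Proof.* In Step 1 the convex set is $\mathcal C_0\times\mathbb R$, and the linear constraints, including $0\le x\le1$ and $\eta\in I$, define a polytope. Each feasible assignment has $\mathcal S(v)=H_v$, so (1.1) holds. Step 1 is therefore finite by Remark 2.2, and Step 2 is finite by Lemma 3.1.

If $x\in X$ and $f(x)<\infty$, then $(x,f(x)-c^\top x)$ lies in $X\times I$ and satisfies every cut. Hence Step 1 solves a relaxation of (DR), and both stopping rules are correct.

A point $\hat x$ with $f(\hat x)=+\infty$ is cut off at its first visit. If any other $\hat x$ is visited again, the cut from its first visit gives $L\ge c^\top\hat x+\sum_\omega\hat p^\omega\ell^\omega(\hat x)=f(\hat x)$, and the algorithm stops. ∎

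The last inequality also covers [1, Algorithm 3], which compares $L$ with the current value $f(\hat x)$.

## 4 Concluding Remarks

Finite convergence of Algorithm 1 comes from two counts. A feasible assignment is settled in one visit, and the visits to infeasible assignments produce $\delta$-separated points in a bounded set. The bound (2.3) is exponential in the dimension and depends on the instance through $\delta$, so it is not a claim of practical efficiency. The branch-and-union variant and the inexact-oracle analysis of [1] are not treated here.

## Appendix A: Necessity of the Regularity Assumption

This appendix supports the claims of Section 1.1. It is not used in the proofs above.

**Proposition A.1.** *Let $\tilde x$ minimize $c^\top x$ over $\mathcal S(v)$. Suppose that a finite system $Dx\le d$ is valid for $\mathcal C$, and that $c^\top x\ge c^\top\tilde x$ for every $x\in H_v$ satisfying it. Then (1.1) holds.*

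*Proof.* The point $\tilde x$ minimizes $c^\top x$ over the polyhedron $H_v\cap\{x:Dx\le d\}$. By linear programming duality, $-c=r+D^\top\lambda$ with $r\in\mathcal N_{H_v}(\tilde x)$, $\lambda\ge0$ and $\lambda^\top(D\tilde x-d)=0$. For $x\in\mathcal C$ we have $\lambda^\top D(x-\tilde x)=\lambda^\top(Dx-d)\le0$. Thus $D^\top\lambda\in\mathcal N_{\mathcal C}(\tilde x)$. ∎

Failure of outer approximation without a constraint qualification is known; see [6, Section 6] and [10, Example 1]. The following variant of the disc example in [10] shows that it is not even enough for $\mathcal S(v)$ to have interior points relative to $H_v$.

**Example A.1.** Minimize $x_2$ over $(x_1,x_2)\in\mathbb Z\times\mathbb R$, with

$$
P=\{x:x_1=1\},\qquad \mathcal C=\{x:\|x\|\le1\}+\big(\{0\}\times[0,1]\big).
$$

The valid bounds $|x_2|\le2$ may be included to keep the master problems bounded. The only feasible assignment is $v=1$, and $\mathcal S(1)=\{1\}\times[0,1]$ has a non-empty interior in the line $x_1=1$. The optimal value is $0$, attained at $e=(1,0)$.

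Let $a^\top x\le\beta$ be valid for $\mathcal C$. Since $\mathcal C$ contains the unit disc, $\beta\ge\|a\|$. If the inequality is tight at $e$, then $a_1\ge\|a\|$, so $a_2=0$ and it holds on the whole line $x_1=1$. If it is not tight, it holds in a neighborhood of $e$.

Any finite family of valid inequalities is therefore satisfied by $(1,-t)$ for all small $t>0$. Every master problem is feasible, with $L^n<0=U^n$ and $x^n\notin\mathcal C$. Hence no cuts with property (2.2) exist, and whatever inequalities valid for $\mathcal C$ are added in their place, the algorithm never stops.
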